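\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\enspace}

\title{Finite-Event Optima and Corner Chattering for Minimum-Fuel In-Plane HCW Maneuvers in Convex Polygonal Corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-time minimum-fuel transfers under in-plane Hill--Clohessy--Wiltshire dynamics, with separate radial and along-track thrust bounds, when the spacecraft must remain in a convex polygon. Call a corner oblique if its cone contains no radial or along-track direction. If no corner is oblique, we prove that every strictly feasible transfer, of any duration, has an optimum made of finitely many bang/off and wall-sliding arcs. This covers all rectangles and all approach cones about the radial or along-track axis. If some corner is oblique, then for an open set of thrust bounds we construct strictly feasible transfers whose unique optimum switches infinitely often. Their switching times accumulate at a doubly exponential rate.
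\end{abstract}

\section{Introduction}

A spacecraft near another vehicle is seldom free to choose its path. It must approach inside a line-of-sight cone, remain behind a safety plane, or hold station in a box. A standard planning model combines the Hill--Clohessy--Wiltshire (HCW) equations \citep{cw} with a thrust bound on each axis, a fuel cost equal to the total absolute acceleration, and polygonal position constraints. After time discretization it is solved by linear or mixed-integer programming \citep{tillerson,richards}. The discrete solution does not reveal whether the continuous problem has an optimum with finitely many events, although any exact parametrization by firing times presupposes one.

Without path constraints, much is known. \citet{hajek} obtains finite bang/off optima for linear systems, and \citet{carter} classifies the singular HCW trajectories for a steerable thruster. For separate radial and along-track bounds, \citet{inci} prove that ten switches suffice within one orbit. They use the fact that both switching functions come from one costate, and they remove singular arcs by minimizing an auxiliary moment, following \citet{krein}. Their root counts require an analytic costate, and path constraints lie outside their scope.

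A wall adds an unknown measure to the costate equation, so these root counts are lost. Second-order and shooting theories for state constraints commonly assume finitely many junctions \citep{bonnans,aronna}. The assumption can fail. \citet{robbins} found accumulating contacts for a third-order constraint, and \citet{wang} found them for time-optimal integrator chains. In those examples, as in Fuller's problem \citep{zelikin}, the events form a geometric progression. In the positive direction, \citet{pullan} proves piecewise analyticity for separated continuous linear programs, whose state constraints have order one. \citet{trelat} solve an HCW corridor example with a quadratic cost. We know of no general finiteness result, or counterexample, for minimum-fuel HCW transfers in a polygon.

This paper determines which convex polygons admit finite-event optima for all thrust bounds and all strictly feasible transfers. A transfer is strictly feasible if it can be flown with some margin in both thrust and wall clearance. A corner is oblique if its cone contains no radial or along-track direction. The answer has two parts.
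\begin{enumerate}
\item \textbf{Finite-event optima.} If no corner is oblique, every strictly feasible transfer has an optimum with finitely many bang/off and sliding arcs. The duration and thrust bounds are arbitrary, and nothing is assumed about the contacts or junctions. The same holds for a transfer that starts or ends on the boundary, provided it has a normal multiplier (Sections~\ref{sec:one} and~\ref{sec:two}).
\item \textbf{Chattering at every oblique corner.} For each oblique corner there is an open set of thrust bounds for which some strictly feasible transfer has a unique optimum with infinitely many switches. The trajectory grazes the two walls alternately. The cycles end at times $t_j$, measured from a stop at the corner, with $t_{j+1}\asymp t_j^{3/2}$ (Section~\ref{sec:corner}).
\end{enumerate}
The first part adapts the auxiliary moments and the common-costate viewpoint of \citet{inci}. In place of root counts, we show that alternation between contacts bounds the wall multiplier, and that this bound is incompatible with infinitely many alternations.

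We treat planar motion about a circular orbit with constant mass and a fixed convex corridor. We prove that the number of arcs is finite, but give no bound on it.

\section{Problem Formulation}

\subsection{In-Plane Dynamics and the Corridor}

Take the mean motion as one. Let $q=(x,y)$ collect the radial and along-track positions, and let a prime denote a time derivative. The dynamics and thrust bounds are
\begin{equation}\label{eq:hcw}
Lq:=(x''-2y'-3x,\ y''+2x')=u,\qquad |u_x|\le U_x,\quad |u_y|\le U_y,
\end{equation}
with $U_x,U_y>0$. Write $(K*m)(t)=\int_{(0,t]}K(t-r)\,dm(r)$, identifying a function with the measure that has it as density. Then $q=\bar q+Z*u$, where $L\bar q=0$ and
\begin{equation}\label{eq:Z}
Z(t)=\begin{pmatrix}\sin t&2(1-\cos t)\\-2(1-\cos t)&4\sin t-3t\end{pmatrix}.
\end{equation}

The corridor is a convex polygon with nonempty interior, possibly unbounded,
\[
\Omega=\{q:\ h_j(q):=n_j\cdot q-c_j\ge0\text{ for all }j\},
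\]
with finitely many walls, none redundant. A corner is \emph{oblique} if its closed tangent cone contains none of the four coordinate half-axes. A corner of angle at least $90^\circ$ is never oblique.

A \emph{transfer} prescribes $t_f>0$ and the states $(q,q')$ at $0$ and $t_f$. A control is \emph{admissible} if it obeys \eqref{eq:hcw}, joins these states, and keeps $q$ in $\Omega$. We minimize
\[
J(u)=\int_0^{t_f}\bigl(|u_x|+|u_y|\bigr)\,dt .
\]
By weak compactness, an optimum exists whenever an admissible control does. The transfer is \emph{strictly feasible} if some admissible control has $\|u_i\|_\infty<U_i$ on both axes and keeps $q$ in the interior of $\Omega$ throughout $[0,t_f]$.

A control is \emph{finite-event} if $[0,t_f]$ divides into finitely many arcs of two kinds. On a \emph{bang/off arc}, each $u_i$ is a constant in $\{0,\pm U_i\}$. On a \emph{sliding arc}, $q$ lies on one wall and $u$ is analytic up to the ends of the arc. Rest at a corner counts as sliding.

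\subsection{Pontryagin Conditions and Convex Sufficiency}

A \emph{contact} with wall $j$ is a time at which $h_j(q)=0$. A \emph{multiplier} for an admissible control consists of finite measures $\mu_j\ge0$, each carried by the contacts with wall $j$, and a continuous function $p=(p_x,p_y)$ with
\begin{equation}\label{eq:adj}
Lp=\sum_j n_j\mu_j .
\end{equation}
Here $p$ is the negative of the velocity costate, and $p'$ has bounded variation. The multiplier is \emph{normal} if, almost everywhere, $u_i$ maximizes $p_iu_i-|u_i|$ over $[-U_i,U_i]$. Thus $u_i=0$ where $|p_i|<1$, and $u_i=U_i\operatorname{sgn}p_i$ where $|p_i|>1$. It is \emph{abnormal} if $(p,\mu)\ne0$ and $u_i$ maximizes $p_iu_i$ instead. The following facts are standard.

\begin{proposition}\label{prop:pmp}
\textup{(a)} An admissible control with a normal multiplier is optimal, and every other optimum has that multiplier too. \textup{(b)} An optimum of a strictly feasible transfer has a normal multiplier. \textup{(c)} If a transfer is not strictly feasible, each admissible control has an abnormal multiplier.
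\end{proposition}

\begin{proof}
The operator $L$ is formally self-adjoint. For another admissible pair $(\tilde u,\tilde q)$, this gives
\[
J(\tilde u)-J(u)\ge\int p\cdot(\tilde u-u)\,dt=\sum_j\int h_j(\tilde q)\,d\mu_j\ge0 .
\]
Part (a) follows, using the case of equality for its second claim.

For (b), consider the triples consisting of $J(\tilde u)-J(u)+r$, the terminal error of $\tilde u$, and the functions $h_j(\tilde q)-g_j$. Here $\tilde u$ obeys the thrust bounds, $r>0$, and each $g_j$ is continuous and positive. These triples form a convex set that omits the origin and, by controllability, has nonempty interior. Separation gives $\lambda_0\ge0$, $\psi\in\mathbb R^4$ and measures $\mu_j\ge0$ carried by the contacts, not all zero, such that $u$ minimizes
\[
\lambda_0J(\tilde u)-\psi\cdot(\tilde q,\tilde q')(t_f)-\sum_j\int h_j(\tilde q)\,d\mu_j .
\]
By \eqref{eq:Z}, this equals $\lambda_0J(\tilde u)-\int p\cdot\tilde u\,dt$ plus a constant, with $p$ satisfying \eqref{eq:adj}. If $\lambda_0=0$, comparison with the strictly feasible control gives $\mu=0$, then $p=0$, and then $\psi=0$. Hence we can take $\lambda_0=1$. For (c), omit the cost coordinate and separate again, using only controls with $\|\tilde u_i\|_\infty<U_i$.
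\end{proof}

\subsection{Contacts Near a Fixed Time}

The map $(t,x,y)\mapsto(-t,x,-y)$ preserves the problem, apart from reflecting $\Omega$. It therefore suffices to study the right-hand side of a fixed time, which we call $0$. We work on $(0,\delta)$ and decrease $\delta$ as needed. The letters $c$ and $C$ denote positive constants that may change between occurrences.

A wall is \emph{touched} if it has contacts at arbitrarily small positive times. Other walls have no contacts in $(0,\delta]$. A touched wall satisfies $h_j(0)=h_j'(0)=0$, where $h_j(t)$ abbreviates $h_j(q(t))$. If two walls are touched, the spacecraft is therefore at a corner with zero velocity at time $0$. An \emph{excursion} from wall $j$ is an open interval on which $h_j>0$ and whose two ends are contacts with that wall. For a touched wall, either $h_j\equiv0$ near $0$, or excursions accumulate at $0$ and $h_j$ is not monotone on any $(0,\delta)$.

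\begin{lemma}\label{lem:crit}
Let $F=\bar F+\sum_jK_j*m_j$. Suppose that $\bar F$ and the finitely many $K_j$ are analytic near $0$, that $K_j(0)=0<K_j'(0)$, and that the $m_j\ge0$ are finite measures. For small $\delta$, either $F$ is monotone on $(0,\delta)$, or every local minimum of $F$ in $(0,\delta)$ lies in the support of $m=\sum_jm_j$. In the latter case, if $m$ has a bounded density, its support approaches each such minimum from both sides.
\end{lemma}

\begin{proof}
We have $F'=\bar F'+\sum_jK_j'*m_j$, and $m(0,t]\to0$ as $t\to0$. So $F$ is monotone if $\bar F'(0)<0$ or if $\bar F'\ge0$ on $(0,\delta)$. Otherwise $\bar F''<0$ and $|\bar F'|\le Ct|\bar F''|$ on $(0,\delta)$. Suppose that $F'(t)=0$ and that $m$ vanishes on one side of $t$. Then $m(0,t]\le C|\bar F'(t)|$, and on that side
\[
F''(t)=\bar F''(t)+O(m(0,t])=\bar F''(t)(1+O(t))<0 .
\]
Such a time is not a local minimum.
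\end{proof}

\section{One Active Axis and Finite-Event Representatives}\label{sec:one}

An axis is \emph{frozen} on an interval if its control is a constant in $\{0,\pm U_i\}$ there. We first treat intervals with a frozen axis. This step needs neither fuel optimality nor a condition on the corners.

\begin{proposition}\label{prop:one}
Suppose that, on a compact interval, $q\in\Omega$, one axis is frozen, and the other has $u_i=\sigma U_iv$ with a fixed sign $\sigma$ and $0\le v\le1$. Then $v$ can be replaced so that the control becomes finite-event, $q$ remains in $\Omega$, and the end states and fuel are unchanged.
\end{proposition}

\begin{proof}
By \eqref{eq:Z}, fixing the end states amounts to fixing the moments of $v$ against $(1,\sin t,\cos t)$ if $i=x$, and against $(1,t,\sin t,\cos t)$ if $i=y$. This also fixes the fuel. After subdivision, we may assume that the interval is shorter than $\pi$ and that at most one wall of the form $y=\text{const}$ can be reached on it.

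\step{Moment selection.}
Among the amplitudes with these moments that keep $q$ in $\Omega$, choose one minimizing $\int\theta v\,dt$. We take $\theta=t^2$ if $i=y$, and $\theta=\pm t$ if $i=x$. In the radial case, $\int y\,dt$ equals $2\sigma U_x\int tv\,dt$ plus a constant. If a wall $y=\text{const}$ can be reached, we choose the sign of $\theta$ so that the selection maximizes $\int h_j\,dt$ for that wall.

Let $E$ be the span of $\theta$ and the moment functions, with any fixed norm. By Rolle's theorem, a nonzero member of $E$ has at most three zeros if $i=x$, and at most four if $i=y$. Put $K_j=\sigma U_i\,n_j\cdot Ze_i$, where $e_i$ is the unit vector of axis $i$. Then $h_j=\bar h_j+K_j*v$ with $\bar h_j$ analytic.

The selected $v$ also solves the selection problem on every subinterval $[\varepsilon,\delta]$. The separation argument of Proposition~\ref{prop:pmp}, with the moments as equality constraints, gives $\hat\varphi\in E$ and measures $m_j\ge0$ carried by the contacts, not all zero, such that
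\begin{equation}\label{eq:phi}
\varphi(t)=\hat\varphi(t)+\sum_j\int_{(t,\delta]}K_j(r-t)\,dm_j(r),
\qquad v=\begin{cases}1&\text{where }\varphi>0,\\0&\text{where }\varphi<0.\end{cases}
\end{equation}
The coefficient of $\theta$ in $\hat\varphi$ is allowed to vanish.

On an interval without contacts, \eqref{eq:phi} shows that $v$ is bang/off with at most four switches. On an interval where $h_j\equiv0$, two or three differentiations turn $K_j*v=-\bar h_j$ into a Volterra equation of the second kind with entire data, so $v$ is analytic. By compactness and time reversal, it suffices to show that $v$ is finite-event just after any time $0$. We may assume that some wall is touched, and that excursions from each touched wall accumulate at $0$.

\step{One touched wall, parallel to the active axis.}
If $i=y$, the wall is $x=\text{const}$. We have
\begin{equation}\label{eq:mono}
x''+x=u_x+2(y'+2x),\qquad (y'+2x)'=u_y .
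\end{equation}
Thus $h''+h$ is monotone and has one weak sign near $0$. It follows that $h=\sin*(h''+h)$ is monotone, a contradiction.

If $i=x$, the wall is $y=\text{const}$. Let $\hat v$ solve the selection problem on $[\varepsilon,\delta]$ with all walls removed, and let $\Delta$ be the resulting change in $h$. By \eqref{eq:phi}, $\hat v-v$ changes sign at most three times. The functions $\Delta,\Delta',\Delta''$ vanish at both ends, and $\Delta'''+\Delta'$ is a nonzero multiple of $\hat v-v$. With $\chi$ a translate of the cosine that is positive on the interval,
\[
\Delta'''+\Delta'=\chi^{-1}\bigl(\chi^2(\Delta'/\chi)'\bigr)' .
\]
If $\Delta$ changed sign, three applications of Rolle's theorem would give four sign changes of $\hat v-v$. So $\Delta$ has one sign, and our choice of $\theta$ gives $\Delta\ge0$. A small step from $v$ toward $\hat v$ then respects every wall. Minimality forces $\int\Delta\,dt=0$, so $v=\hat v$. Thus $v$ has at most three switches on $[\varepsilon,\delta]$ for every $\varepsilon>0$, as required.

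\step{Alternating intervals.}
Call a wall positive or negative according to the sign of $K_j'(0)$. Call the points of $\operatorname{supp}v$ on-points, and those of $\operatorname{supp}(1-v)$ off-points. By Lemma~\ref{lem:crit}, on-points approach each contact with a positive wall from both sides, and off-points do the same for a negative wall. Applied to $-h_j$, the lemma also shows that for a positive wall every local maximum of $h_j$ is an off-point.

In the remaining cases, we construct closed intervals $I_1,I_2,\ldots$ that contain no contacts, have disjoint interiors, move leftward to $0$, and have the following properties.
\begin{itemize}
\item For odd $l$, $I_l$ runs from an off-point to an on-point, and only a negative wall can be met between $I_{l+1}$ and $I_l$.
\item For even $l$, $I_l$ runs from an on-point to an off-point, and only a positive wall can be met between $I_{l+1}$ and $I_l$.
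\end{itemize}
If one wall is touched, we make it positive by exchanging $v$ and $1-v$ if necessary. In each of a sequence of excursions tending to $0$, we take two intervals that meet at a maximum of $h$.

If two walls are touched, let $\zeta$ be the displacement from the corner along the frozen axis. We claim that $\zeta\ne0$ on $(0,\delta)$. If $i=y$, then $\zeta$ is monotone by \eqref{eq:mono}. If $i=x$ and $u_y\ne0$, then $\zeta''(0)=u_y\ne0$. If $i=x$ and $u_y=0$, then $\zeta'=-2(x-x(0))$. Substituting this into the inequality of a wall whose normal has a radial component shows that $e^{\lambda t}\zeta$ is monotone for some real $\lambda$. In the two monotone cases, $\zeta\equiv0$ near $0$ would force rest at the corner, which has been excluded. This proves the claim.

Both edges of the corner therefore lie on the same open side of $\zeta=0$. Hence one wall is positive, the other is negative, and their contact sets in $(0,\delta)$ are disjoint. The passages from one wall to the other alternate in direction and accumulate only at $0$. We take one interval in each passage.

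\step{Exclusion of infinite alternation.}
Move $\delta$ to just after $I_1$, and take $\varepsilon_n$ just before $I_n$, with no contacts in these margins. Apply \eqref{eq:phi} on $[\varepsilon_n,\delta]$. We have $\varphi\ge0$ at on-points and $\varphi\le0$ at off-points. So each $I_l$ with $l\le n$ has an interior point $t_l$ at which $(-1)^{l+1}\varphi'(t_l)\ge0$. Put $m=\sum_jm_j$ and write
\[
\varphi''=\sum_jK_j'(0)\,m_j+g,\qquad |g|\le C(\|\hat\varphi\|+\|m\|).
\]
Integration between consecutive points gives
\begin{equation}\label{eq:alt}
0\le c\,m(t_{l+1},t_l)\le(-1)^{l+1}\int_{t_{l+1}}^{t_l}g\,dt .
\end{equation}
Summing yields $\|m\|\le C\delta(\|\hat\varphi\|+\|m\|)$, with $C$ independent of $n$ and $\delta$. If $I_1$ is close enough to $0$, then $\|m\|\le\|\hat\varphi\|$. In particular $\hat\varphi\ne0$, and we normalize $\|\hat\varphi\|=1$.

Let $n\to\infty$ along a subsequence on which $\hat\varphi$ converges and the measures converge weakly. The limit has $\|\hat\varphi\|=1$ and the same signs at on-points and off-points. It therefore satisfies \eqref{eq:alt} for all $l$, with a new choice of the $t_l$. Define the analytic function
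\[
\bar\varphi(t)=\hat\varphi(t)+\sum_j\int_{(0,\delta]}K_j(r-t)\,dm_j(r).
\]
Then $g=\bar\varphi''+O(m(0,t])$. Summing \eqref{eq:alt} over $l\ge n$ and absorbing the error term gives
\[
m(0,t_n]\le C\int_0^{t_n}|\bar\varphi''|\,dt\qquad(n\ge1).
\]
If $\bar\varphi''\equiv0$, then $m=0$ on $(0,\delta]$ and $\varphi=\hat\varphi$ is affine. Its slope and its values each take both weak signs, so $\hat\varphi=0$, a contradiction. Otherwise $\bar\varphi''\sim d\,t^N$ with $d\ne0$. Its mean over $[t_{n+1},t_n]$ has the sign of $d$ and magnitude at least $c\,t_n^N$, whereas $g-\bar\varphi''=O(t_n^{N+1})$ there. The integrals in \eqref{eq:alt} then have one strict sign for all large $l$, which is again a contradiction.
\end{proof}

\section{Two Active Axes and the Common Costate}\label{sec:two}

We now use the coupling of $p_x$ and $p_y$ to reduce a general optimum to the preceding case.

\subsection{Local Freezing of One Axis}

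\begin{proposition}\label{prop:two}
Let $u$ have a normal multiplier, and suppose that at time $0$ the spacecraft is not at an oblique corner with zero velocity. Then on some $(0,\delta)$ each control component has one weak sign, and either an axis is frozen or $q$ slides on a wall $x=\text{const}$.
\end{proposition}

\begin{proof}
The sign claim follows from the continuity of $p$. Axis $i$ is frozen unless $p_i(0)=\sigma_i\in\{\pm1\}$ and $p_i'(0+)=0$, so assume this on both axes. Put $\epsilon_1=-\sigma_x$, let $\epsilon_2=\pm1$ be chosen below, and define
\[
\begin{aligned}
\xi&=\epsilon_1(x-x(0)),&a&=\epsilon_1(p_x-\sigma_x),&f&=\epsilon_1(u_x+3x(0)),\\
\eta&=\epsilon_2(y-y(0)),&b&=\epsilon_2(p_y-\sigma_y),&w&=\epsilon_2u_y .
\end{aligned}
\]
With $s=\epsilon_1\epsilon_2$ and $W=\eta'+2s\xi$, equations \eqref{eq:hcw} and \eqref{eq:adj} become
\begin{gather}
\xi''+\xi=f+2sW,\qquad \eta'=W-2s\xi,\qquad W'=w,\label{eq:state}\\
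a''=-3+2sb'+3a+\nu_\xi,\qquad b''=-2sa'+\nu_\eta,\label{eq:costate}
\end{gather}
where $\nu=\sum_jn_j\mu_j$ in the new coordinates. The controls range over intervals $[f_0,f_1]$ and $[w_0,w_1]$. They take the upper values where $a>0$ and $b>0$, respectively, and the lower values where these functions are negative. The function $W$ is monotone. Since $a,b,a',b'$ tend to zero at $0$, we have $a''=\nu_\xi-3+o(1)$.

Call a wall \emph{lower} if its normal has a positive $\xi$-component. Then $a$ is strictly concave between contacts with lower walls. If no lower wall is touched, $a<0$ and the radial axis is frozen. We may therefore assume that a wall
\[
h_1=\xi+k\eta
\]
is touched. If it is the only one, choose $\epsilon_2$ so that $k\ge0$. If a second wall is touched, denote its normal by $(n_\xi,n_\eta)$ and choose $\epsilon_2=\sigma_y$. Then $0\le w\le U_y$ and $W(0)=0$. We may assume $W>0$ on $(0,\delta)$, since otherwise $w=0$ is frozen.

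\step{Case 1: $k=0$, and any second wall has $n_\xi\le0$.}
If $f_0+2sW\ge0$ or $f_1+2sW\le0$ near $0$, then $\xi$ is monotone by \eqref{eq:state}, and hence zero. Otherwise $f_0+2sW<0<f_1+2sW$ on $(0,\delta)$. A contact is a minimum of $\xi$, so it requires $a\ge0$. Concavity gives $a>0$ on each excursion. There $\xi''+\xi>0$, so $\xi$ cannot return to zero. Thus there are no excursions, and $q$ slides on $\xi=0$.

\step{Case 2: $k>0$, and any second wall has $n_\xi\le0\le n_\eta$.}
Here $\nu_\eta\ge0$ and $(b-ka)''\ge3k+o(1)$, so
\begin{equation}\label{eq:order}
b>ka,\qquad b'\ge ka'+ct .
\end{equation}
If $s=1$, then $b'\ge-2a>-2b/k$. Hence $b>0$ and the along-track axis is frozen. Assume $s=-1$.

We claim that $b$ has no local minimum $\gamma$ in an excursion from wall 1. If $\gamma$ were outside the support of $\nu_\eta$, then $b'(\gamma)=0$, and \eqref{eq:order} would give $b''=2a'<0$ nearby. So $\gamma$ must be a contact with a second wall having $n_\eta>0$. The edge of this wall has direction $(n_\eta,-n_\xi)$, so $\xi(\gamma)\ge0$. Put $M=(\mu_1+\mu_2)(0,\gamma)$. From $b'(\gamma-)\le0$ we obtain
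\[
M\le C|a(\gamma)|\le C\gamma(\gamma+M),
\]
so $M\le C\gamma^2$. Consequently $a(t)\le C\gamma^2t-t^2$ up to time $\gamma$, and $f=f_0$ on $(C\gamma^2,\gamma)$. If $f_0<0$, this gives $\xi(\gamma)<0$, a contradiction. If $f_0\ge0$, then \eqref{eq:state} gives $\xi\ge-2t\int_0^tW$ and $\eta\ge(1-4t^2)\int_0^tW$. Then $h_1>0$, although wall 1 is touched. The claim follows.

If excursions from wall 1 accumulate, apply Lemma~\ref{lem:crit} to $h_1$ with the densities $f-f_0$ and $w-w_0$. Each contact has $a\ge0$ or $b\ge0$, and thus $b\ge0$ by \eqref{eq:order}. By the claim, $b>0$ on every excursion. Whether or not there are excursions, we conclude that $w=w_1$ outside the contact set of wall 1.

Put $v_+=f-f_0$, $v_-=k(w_1-w)$ and $V_\pm=\int_0^tv_\pm$. By \eqref{eq:order}, $v_+v_-=0$. Let $\bar h$ be the analytic value of $h_1$ under the constant control $(f_0,w_1)$. Then
\[
h_1=\bar h+K_+*v_+-K_-*v_-,\qquad h_1''=v_+-v_-+R,
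\]
where $K_\pm(0)=0$, $K_\pm'(0)=1$, and $R=\bar h''+O(V_++V_-)$ is continuous. At a zero of $h_1'$ we have $V_+\le C(|\bar h'|+V_-)$. Since $\bar h'(0)=0$,
\begin{equation}\label{eq:R}
R=\bar h''(1+O(t))+O(V_-)\qquad\text{wherever }h_1'=0 .
\end{equation}
Almost everywhere on $\{v_->0\}$ we have $h_1'=h_1''=v_+=0$, so $v_-=R$.

If $\bar h''\le0$ near $0$, Gronwall's inequality gives $v_-=0$, and the along-track axis is frozen. If $\bar h''>0$, it gives $V_-\le C\bar h'$, so $R>0$ in \eqref{eq:R}. Then $h_1$ cannot have a maximum in an excursion. Hence $h_1\equiv0$ and $v_-=v_++R>0$. This forces $v_+=0$, and the radial axis is frozen.

\step{Reduction of the remaining corners.}
Cases 1 and 2 cover a single touched wall. Suppose that two are touched. If $n_\xi<0$, the wall inequalities give $|\xi|\le C|\eta|$. Then $\eta'\ge W-C|\eta|$, so $\eta>0$. The cone thus lies in $\eta\ge0$ and contains no radial half-axis. As it is not oblique, it contains the positive $\eta$-axis. Hence $k\ge0$ and $n_\eta\ge0$, and Case 1 or 2 applies.

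Now let $n_\xi\ge0$. The cone contains the positive $\xi$-axis, so its edges do not both lie in $\eta>0$. Since both walls are touched, $\eta$ cannot be positive throughout $(0,\delta)$. If $s=-1$, however, $\xi\ge-k\eta$ gives $\eta'\ge W-C|\eta|$. If $s=1$ and $f_1\le0$, then $\xi\le t^2W$ and $\eta'>0$. Both would make $\eta$ positive, so
\[
s=1,\qquad f_1>0 .
\]
Either the edge of some lower wall lies in $\eta<0$, or the second wall is $\eta\ge0$. In the latter event, Cases 1 and 2 cover $k\ge0$. We show that the two remaining cases are impossible.

\step{Case 3: the edge of a lower wall lies in $\eta<0$.}
Let $t$ be a small contact time with that wall, and put $X=\max_{[0,t]}|\xi|=O(t^2)$. Since $\eta(t)\le0$,
\[
0<\int_0^tW\le2tX,\qquad W(t)^2\le2U_y\int_0^tW\le4U_ytX .
\]
Thus $\eta=O(tX)$ and $\eta'=O(\sqrt{tX})$ on $[0,t]$. On that interval $\xi\ge-CtX$, and every contact with a lower wall has
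\begin{equation}\label{eq:small}
\xi=O(tX),\qquad (\xi')^2=O(tX).
\end{equation}
So $\xi$ attains the value $X$ at a time $\tau$ between two consecutive such contacts. If $f_0\ge0$, then $\xi$ is nondecreasing, contrary to \eqref{eq:small} at $t$. Let $f_0<0$. At the maximum we have $a(\tau)\le0$, because $f_1>0$. By strict concavity, $a<0$ between $\tau$ and one of the two contacts. There $\xi''\le-c$, so $(\xi')^2\ge2c(X-\xi)$ at that contact. This contradicts \eqref{eq:small}.

\step{Case 4: the walls are $h_1=\xi-\kappa\eta$ and $h_2=\eta$, with $\kappa>0$.}
We first note that $f\ge0$ on excursions from wall 1. This is clear if $f_0\ge0$. If $f_0<0$, then $h_1''=f-\kappa w+o(1)$ forces $a\ge0$ at contacts, and concavity gives $f=f_1$ on excursions.

Since $\xi\ge0$, we have $\eta\le tW$. At a contact with wall 1, it follows that $\xi\le\kappa tW$, $\eta'\ge W/2$ and $\xi'\ge\kappa W/2$. As $\xi''+\xi\ge0$ on the following excursion, $\xi'>0$ and $\xi\le Ct\xi'$ there. In the identity
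\begin{equation}\label{eq:h1}
h_1''=f-\kappa w+(2W-\xi+2\kappa\xi'),
\end{equation}
the bracket is therefore positive and $o(1)$ on excursions from wall 1. A contact with wall 2 has $\xi=W/2>0$, so it lies in such an excursion. It also has $b\ge0$, because $\eta''=w-2\xi'$.

Choose an excursion $(\gamma_0,\gamma)$ from wall 2 that contains a contact with wall 1. Let $\alpha$ be the last of these contacts, and $\beta$ the first contact with wall 1 after $\gamma$. Since $\eta'(\alpha)>0$, the function $\eta$ has a maximum at some $\tau\in(\alpha,\gamma)$, where $b(\tau)\le0$. So $b$ has a nonpositive minimum at some $\tau_0\in(\gamma_0,\gamma)$.

On $(\gamma_0,\gamma)$ we have $b''=-\kappa\mu_1-2a'$. The minimum therefore requires $\mu_1(\{\tau_0\})=0$, $b'(\tau_0)=0$ and $a'(\tau_0)\le0$. Also $(b+\kappa a)''=-3\kappa+o(1)$ there, so $b'+\kappa a'<0$ on $(\tau_0,\gamma)$. The mean value theorem gives $\tau_1\in(\max(\tau,\tau_0),\gamma)$ with $b'(\tau_1)\ge0$, and hence $a'(\tau_1)<0$.

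On $(\tau_1,\beta)$, the concave function $a$ decreases. Since $b''=\mu_2-2a'>0$, the function $b$ increases. Thus $w=U_y$ and $f$ is nonincreasing on $(\gamma,\beta)$. By \eqref{eq:h1}, $h_1''$ cannot pass from negative to positive on that interval. This contradicts $h_1(\gamma)>0$, $h_1'(\gamma)=\xi'(\gamma)>0$ and $h_1(\beta)=h_1'(\beta)=0$.
\end{proof}

\subsection{Finite-Event Optima for Any Duration}

\begin{proposition}\label{prop:finite}
Suppose that an optimum has a normal multiplier and never has zero velocity at an oblique corner. Then the transfer has a finite-event optimum.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:two} on each side of every time. Where $q$ slides on $x=\text{const}$, the velocity $y'$ is monotone, and we shorten the neighborhood so that $y'$ has one weak sign. By compactness, $[0,t_f]$ divides into finitely many intervals, each lying in one of these one-sided neighborhoods. On those with a frozen axis, use Proposition~\ref{prop:one}.

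On the others, $y''=u_y$ and $u_x=-3x-2y'$. Replace $u_y$ by a single full-thrust burn with the same integral and first moment, and define $u_x$ by the same formula. The end states are unchanged. The new $y'$ stays between its end values, so $u_x$ keeps its sign and bound. The new $y$ is monotone, so $q$ stays on the same edge. Both fuel integrals are determined by the end states. Joining the replacements gives a finite-event optimum.
\end{proof}

\section{Infinitely Many Switches at an Oblique Corner}\label{sec:corner}

The proof of Proposition~\ref{prop:two} used the corner hypothesis only once. We now show that it cannot be removed.

Fix an oblique corner, with radial coordinate $x_c$. Choose $\epsilon_1,\epsilon_2$ so that its cone lies in the quadrant $\xi<0<\eta$, and put $(\sigma_x,\sigma_y)=(-\epsilon_1,\epsilon_2)$. After time reversal if necessary, $s=1$. We use \eqref{eq:state} and \eqref{eq:costate}, and write $q=(\xi,\eta)$. The walls are
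\[
h_1=\xi+k_1\eta,\qquad h_2=-\xi-k_2\eta,\qquad 0<k_2<k_1,
\]
and $f_1=3\epsilon_1x_c$, $f_0=f_1-U_x$. Choose thrust bounds in the nonempty open set
\begin{equation}\label{eq:bounds}
k_2U_y<U_x-f_1<k_1U_y,\qquad f_1+k_2U_y>0 .
\end{equation}
Near rest at the corner, the signs of the wall accelerations are then as follows.
\[
\begin{array}{l|cc|c|cc}
 &a&b&(f,w)&h_1''&h_2''\\\hline
\text{both axes firing}&-&+&(f_0,U_y)&+&+\\
\text{along-track coast}&-&-&(f_0,0)&-&+\\
\text{radial coast}&+&+&(f_1,U_y)&+&-
\end{array}
\]
Each kind of coast steers the spacecraft toward one wall. We choose the atom of the multiplier at each contact so that the next coast ends in a tangential contact with the other wall.

\subsection{One Cycle Between the Walls}

Given $\rho>0$, a \emph{start of size} $\ell>0$ is a value of the state and costate with
\begin{gather}
h_2=h_2'=0,\qquad h_1,h_1'\ge0,\qquad a,a'\le0\le b',\label{eq:start1}\\
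b=\ell^3,\qquad |q|+|a|\le\rho\ell^2,\qquad |q'|+|a'|+|b'|\le\rho\ell .\label{eq:start2}
\end{gather}
The costate derivatives are taken before any atom is applied.

\begin{lemma}\label{lem:cycle}
There are $\rho,C>0$ with the following property. Every start of size $\ell\le\rho$ can be continued in $\Omega$, with a normal multiplier of mass at most $C\ell$, for a time between $\ell/C$ and $C\ell$. The continuation has an along-track coast, a contact with wall 1, a radial coast, and a final contact with wall 2, in that order. Both axes fire at all other times, and there are no other contacts after the start. Each coast lasts at least $\ell/C$ and stays at least $\ell^2/C$ from the walls. At the end, \eqref{eq:start1} holds and
\begin{equation}\label{eq:end}
\ell^2/C\le b\le C\ell^2,\qquad |q|+|a|\le C\ell^2,\qquad |q'|+|a'|+|b'|\le C\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau$ be the time since the start, divided by $\ell$. All limits below are taken as $\rho\to0$. They hold in $C^1$, uniformly on bounded ranges of $\tau$ and of the parameters. The trajectory depends continuously on each parameter, because between atoms $a$ and $b$ are nonconstant analytic functions that do so.

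\step{From wall 2 to wall 1.}
For $\Gamma\ge0$, give $\mu_2$ an atom of mass $(b'+\Gamma\ell^2)/k_2$ at the start. This changes $b'$ to $-\Gamma\ell^2$ and does not increase $a'$. By \eqref{eq:costate}, $a$ is negative afterward and $b'+2a$ is constant. Hence
\[
a/\ell^2\to-\tfrac32\tau^2,\qquad b/\ell^3\to1-\Gamma\tau+\tau^3 .
\]
The along-track axis coasts while $b<0$. The scaled path $q/\ell^2$ converges to the motion from rest with the accelerations $(f,w)$ in the table. Let $H_j$ denote the limit of $h_j/\ell^2$. Since $h_2''\ge c$ throughout, $h_2$ and $h_2'$ are positive for $\tau>0$.

For $\Gamma=0$ there is no coast, and $H_1>0$ for $\tau>0$. As $\Gamma\to\infty$, the coast expands to $(0,\infty)$, so $H_1(1)<0$ for some $\Gamma=\Gamma_1$. Fix a window $[\tau_0,T_1]$ containing $1$ such that, for all $\Gamma\le\Gamma_1$, the cubic is positive on $[0,\tau_0]$ and $H_1(T_1)>0$. Here $\tau_0>0$. For small $\rho$, choose the least $\Gamma$ at which the exact $h_1$ has minimum zero on this window. It then has a tangential zero at an interior point $\tau_c$.

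Consider any limit of these choices. The function $H_1$ is increasing before the coast, strictly concave during it, and strictly convex after it. It is nonnegative and has an interior zero. The coast must therefore have positive length, and the zero must lie strictly after it. By compactness, the same holds for the exact trajectory, with uniform margins. In particular, the contact is unique and $b>0$ there.

\step{From wall 1 to wall 2.}
Give $\mu_1$ an atom of mass $\Lambda\ell$ at $\tau_c$, where $\Lambda\ge\tau_0$. For $\tau\ge\tau_c$,
\[
a/\ell^2\to-\tfrac32\tau^2+\Lambda(\tau-\tau_c),\qquad b/\ell^2\to k_1\Lambda(\tau-\tau_c).
\]
Thus $b'$ and $b$ remain positive, and the radial axis coasts while $a>0$. Since $h_1''\ge c$, both $h_1$ and $h_1'$ are positive after $\tau_c$.

For $\Lambda=\tau_0<6\tau_c$, the limiting parabola is negative, so $H_2$ stays positive. As $\Lambda\to\infty$, the coast expands to $(\tau_c,\infty)$. The values of $\tau_c$, $H_2(\tau_c)$ and $H_2'(\tau_c)$ lie in compact subsets of $(0,\infty)$. Hence one value $\Lambda_1$ makes $H_2$ negative somewhere in all cases. Take a window $[\tau_c,T_2]$ so long that it contains such a point and that $H_2(T_2)>0$ for all $\Lambda\le\Lambda_1$. Choose the least $\Lambda\ge\tau_0$ at which $h_2$ has minimum zero on the window.

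As before, the contact is unique and tangential, and it follows the coast with a uniform margin. At that contact $a$ and $a'$ are negative. The displayed limits give \eqref{eq:end}.
\end{proof}

\subsection{Accumulation of Cycles}

\begin{proposition}\label{prop:chatter}
At an oblique corner, for thrust bounds satisfying \eqref{eq:bounds}, there are arbitrarily short strictly feasible transfers whose unique optimum switches infinitely often on both axes. Its contacts with wall 2 on one side of a stop at the corner occur at distances $t_1>t_2>\cdots$ in time from that stop, with
\[
c\,t_j^{3/2}\le t_{j+1}\le C\,t_j^{3/2},\qquad t_j\to0 .
\]
\end{proposition}

\begin{proof}
At the end of a cycle of size $\ell$, put $\ell_+=b^{1/3}$. By \eqref{eq:end}, $\ell_+\asymp\ell^{2/3}$. For any sufficiently small $\ell_*$ and all $\ell\le\ell_*$, the end of the cycle is therefore a start of size $\ell_+\ge2\ell$.

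Begin at time $0$ at rest at the corner, with $a=a'=b'=0$ and a small $b>0$. Apply Lemma~\ref{lem:cycle} repeatedly until the size exceeds $\ell_*$. Number the cycles backward from the last. Their sizes satisfy
\[
c\ell_*^{3/2}\le\ell_1\le\ell_*,\qquad \ell_{j+1}\asymp\ell_j^{3/2},\qquad \ell_{j+1}\le\ell_j/2 .
\]
As the initial value of $b$ tends to zero, the number of cycles tends to infinity. For each fixed $j$, the data of cycle $j$ remain in a compact set, and its coasts have lengths and clearances bounded below. A diagonal subsequence gives infinitely many consecutive cycles, with cycle $j$ ending at a time comparable to $\ell_j$. The atoms have finite total mass, and $q,q',a,b,a',b'$ tend to zero at time $0$. We end the transfer during the along-track coast of cycle 1, at an interior point of $\Omega$.

To obtain an interior initial point, continue to negative times with $a'(0-)=0$ and $b'(0-)=-\gamma^2$, for a small $\gamma>0$. This places at time $0$ the atom
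\[
(0,\gamma^2)=\frac{\gamma^2}{k_1-k_2}\,(n_1+n_2),
\]
which is permitted at the corner. For $t=-\gamma\tau$ we have $a<0$, and $b/\gamma^3\to\tau-\tau^3$ in $C^1$ as $\gamma\to0$. Both axes thus fire back to the preceding zero of $b$, and the table shows that $h_1,h_2>0$ on this arc. We begin the transfer slightly before that zero, during an along-track coast.

The control has a normal multiplier, and $a$ and $b$ have only countably many zeros. By Proposition~\ref{prop:pmp}(a), it is the unique optimum.

Finally, suppose that it had an abnormal multiplier $(p,\mu)$. On each arc between contacts, $p$ is analytic and solves $Lp=0$. An along-track coast forces $p_y\equiv0$ on its arc, and then $p_x\equiv0$. A radial coast forces $p_x\equiv0$, so $p_y$ is constant, and it vanishes by continuity with the neighboring arc. Every arc contains a coast, so $p\equiv0$. Since $n_1$ and $n_2$ are independent, \eqref{eq:adj} gives $\mu=0$, a contradiction. The transfer is strictly feasible by Proposition~\ref{prop:pmp}(c).
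\end{proof}

\begin{remark}
Reversing the part after the stop gives a docking maneuver. For example, let $U_x=U_y$, and let the chaser approach a target at the origin from below and behind, inside the cone $2y\le x\le y/2$. There are initial states arbitrarily near the target, and durations, for which the unique minimum-fuel docking uses infinitely many burns.
\end{remark}

\subsection{Every Convex Polygonal Corridor}

\begin{theorem}
For a convex polygon $\Omega$ with nonempty interior, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] For all $U_x,U_y,t_f>0$, every strictly feasible transfer in $\Omega$ has a finite-event minimum-fuel control.
\item[\textup{(ii)}] The cone of every corner of $\Omega$ contains a radial or an along-track half-axis.
\end{enumerate}
Under \textup{(ii)}, a finite-event optimum also exists for every other transfer that has a normal multiplier.
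\end{theorem}

\begin{proof}
Propositions~\ref{prop:pmp}(b) and~\ref{prop:finite} show that (ii) implies (i) and the last statement. If (ii) fails, Proposition~\ref{prop:chatter} gives a strictly feasible transfer whose only optimum is not finite-event.
\end{proof}

\section{Conclusions}

For strictly feasible in-plane HCW transfers in a convex polygon, the orientation of the corners decides whether finite-event optima exist for all thrust bounds. They exist for half-planes, strips, rectangles of any orientation, and cones about the radial or along-track axis. In these corridors, a search over finite sequences of bang/off and sliding arcs loses no fuel. In any other convex polygon, the only obstruction is a stop at an oblique corner, and for suitable thrust bounds that obstruction occurs. The cycle times then satisfy $\log(1/t_j)\asymp(3/2)^j$, unlike the geometric progressions of Fuller and Robbins.

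The arguments give no numerical bound on the number of arcs, and they do not cover transfers without a normal multiplier. We also do not claim that the chattering transfers form a set of positive measure. These questions remain open here, as do stops at the corners of keep-out zones and corridors that couple the in-plane and cross-track motions.

\end{document}
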